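# Barriers to Average-Case Reductions for Gaussian Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a Gaussian single-index model with generative exponent $k$ is believed to require about $d^{k/2}$ samples in polynomial time. The same threshold appears in Non-Gaussian Component Analysis (NGCA) and in Tensor PCA. Damian, Pillaud-Vivien, Lee and Bruna reduced single-index models to NGCA and asked whether the reduction can be reversed. We show that it can for statistical queries, but not for samples. Suppose a polynomial-time map turns Gaussian pancakes, or even-order Tensor PCA, into a single sample of a fixed single-index model, keeping the hidden direction up to a linear map. Then it yields a polynomial-time test for its own source problem, using $d^\eta$ times as many samples for any $\eta>0$. This holds throughout the conjectured hard phase.

The barrier follows from a description of all efficient estimators. If detection is hard, then below $d^{\lfloor k/2\rfloor}$ samples the rescaled overlap of any polynomial-time estimator has the limit law of a random linear combination of samples and Gaussian noise. Every such law can be approached, and the exponent $\lfloor k/2\rfloor$ is sharp.

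## 1 Introduction

### 1.1 Problem Setup

Let $\gamma_d$ be the standard Gaussian measure on $\mathbb R^d$, and $\gamma=\gamma_1$. A Gaussian single-index model is specified by a law $\mathsf P$ of $(Z,Y)\in\mathbb R^2$ under which $Z\sim\gamma$ and $Y$ is not independent of $Z$. For $w\in S^{d-1}$, a sample from $\mathbb P_{w,\mathsf P}$ consists of $x\sim\gamma_d$ and a label drawn from $\mathsf P(\cdot\mid Z=w\cdot x)$. We ask which planted problems can be efficiently transformed into this one. The following definition covers the natural candidates.

**Definition 1.1 (Source).** Fix an integer $p\ge1$ and a law $\mathsf Q$ of $(Z,Y)$, neither depending on $d$. Assume that the conditional laws $\mu_y$ of $Z$ have densities $L(\cdot,y)$ with respect to $\gamma$, and that
$$\sup_y\|L(\cdot,y)\|_{L^q(\gamma)}<\infty\quad\text{for all }q<\infty.\tag{1}$$
A sample from $\mathbb Q_w$ is a pair $\xi=(X,Y)$, where $X\in(\mathbb R^d)^{\otimes p}$ equals $Zw^{\otimes p}$ plus an independent standard Gaussian tensor orthogonal to $w^{\otimes p}$. Under the null law $\mathbb Q_0$, the tensor $X$ is standard Gaussian and independent of $Y$.

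Let $h_\alpha$ be the orthonormal Hermite polynomials and $\zeta_\alpha(y)=\int h_\alpha\,d\mu_y$. Let $k^\star$ be the least $\alpha\ge1$ for which $\zeta_\alpha(Y)$ is not almost surely zero. The *order* of the source is $k=pk^\star$, and we assume $3\le k<\infty$.

There are three main cases.

- *Single-index models* have $p=1$ and $Z\sim\gamma$, and $k$ is the generative exponent. Condition (1) holds, for example, when there are finitely many labels.
- *NGCA* has $p=1$ and no label, so there is a single law $\mu$. The Gaussian pancakes of [DKS17] are symmetric mixtures of narrow Gaussians. They have bounded $L$ and even $k$.
- *Tensor PCA* [MR14] has $p=k$, no label, and $\mu=N(1,1)$. Its $n$ samples are equivalent to one tensor $\sqrt n\,w^{\otimes k}+W$ with standard Gaussian $W$.

The direction $w$ is uniform on the sphere. Algorithms use real arithmetic and can draw null samples. We call a source **hard at $N=N(d)$** if no polynomial-time test distinguishes $N$ planted samples from $N$ null samples with error tending to zero along an infinite sequence of dimensions. In all three cases, hardness is conjectured for $N\le d^{k/2-\varepsilon}$.

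**Definition 1.2 (Reduction).** A *direction-preserving reduction* to $\mathsf P$, with $n$ samples and error $\rho$, is a randomized polynomial-time algorithm of the following kind. Before seeing the data, it picks $A\in\mathbb R^{d'\times d}$ with $0<\|A\|_{\rm op}\le\rho^2\|A\|_F$. It then reads $n$ samples of $\mathbb Q_w$ and outputs a pair $(x,y)$ such that
$$\mathbb E_{w,A}\,\mathrm{TV}\big(\mathrm{Law}(x,y\mid w,A),\ \mathbb P_{Aw/\|Aw\|,\mathsf P}\big)\le\rho .$$

The basic case is $A=I_d$. Other choices allow rotations, embeddings and projections. The data may be processed arbitrarily, the target $\mathsf P$ need not satisfy (1), and only one output sample is required.

### 1.2 Background and Related Work

Damian, Pillaud-Vivien, Lee and Bruna [DPLB24] introduced the generative exponent. They proved statistical query (SQ) and low-degree lower bounds of order $d^{k^\star/2}$ and matched them with a partial-trace estimator. Joshi et al. [JKMS25] extended this picture to spherically symmetric inputs.

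These lower bounds concern restricted algorithms. The usual way to reach all efficient algorithms is an average-case reduction, and many are known among planted problems [BB20, BH26]. Section 3.4 of [DPLB24] reduces single-index models to NGCA with the same direction, by rejection sampling on the label, and asks for a converse. Their appendix reaches a variant whose label also depends on $\|x\|$. Dudeja and Hsu [DH24, Section 6.3.2] pass from specially constructed NGCA instances to binary generalized linear models.

Known barriers to reductions, such as [BT06], start from worst-case problems. We know of none between the planted problems above. We turn the reduction into an algorithm for its source, a strategy that goes back to Boneh and Venkatesan [BV98].

Two earlier ideas enter the proof. The first is that a random self-reduction suppresses the high-degree part of an efficient statistic. Nagda and Raghavendra [NR25], building on Hirahara and Shimizu [HS24], used it to determine the best efficient distinguishing advantage for planted clique. We combine it with the samplewise degree of [BBHLS21] to study the joint law of an algorithm's output and the hidden direction.

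The second is the separator bound for graph matrices of Ahn, Medarametla and Potechin [AMP16], whose argument we adapt in Lemma B.2. Star-shaped diagrams also play the leading role in the sum-of-squares lower bound for NGCA [DKPP24].

Earlier estimation bounds control the correlation achieved by low-degree polynomials [SW22], or derive hardness of recovery from a low-degree conjecture [Li25]. Our result identifies the possible limit laws at the scale $d^{-1/2}$ of a random guess, for all polynomial-time estimators.

### 1.3 Summary of Main Results

An *estimator* $R$ is a randomized map from $n$ samples to a unit vector $u$. We write $\nu_R$ for the law of $\sqrt d\,w\cdot u$ under the planted model.

**Theorem 1.3 (informal version of Theorem 3.1 and Corollary 3.2).** *Let $n\le d^{\lfloor k/2\rfloor-\varepsilon}$, and let the source be hard at $nd^\eta$ for some $\eta>0$. For every polynomial-time $R$, the laws $\nu_R$ are tight. Their limits lie in the closed convex hull of the laws of*
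$$\textstyle\sum_i a_iZ_i+\sqrt{1-\|a\|^2}\,G,\qquad Z_i\sim\mu_{y_i},\quad G\sim\gamma,\quad\|a\|\le1,$$
*where the variables are independent. For Tensor PCA, the only limit is $\gamma$.*

Such combinations cannot change the sign of a leading Hermite moment of even degree. A single-index model needs both signs, because its conditional laws average to $\gamma$. This gives the barrier.

**Theorem 1.4 (informal version of Theorem 3.3).** *Under the same assumptions, there is no direction-preserving reduction with vanishing error from Tensor PCA, or from NGCA of even order, to any fixed single-index model.*

Statistical queries behave differently, because their answers can be subtracted.

**Proposition 1.5 (informal version of Proposition 4.3).** *For NGCA with bounded $L$, there is a single-index model with the same exponent and direction whose SQ oracle can be simulated from the NGCA oracle with no loss in tolerance.*

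**Notations.** We write $\nu(f)=\int f\,d\nu$, $m_j(\nu)$ for the $j$-th moment, and $d_K$ for the Kolmogorov distance. Tensor norms are Frobenius norms, and $\mathbb E_0$ is expectation under the null. Constants may depend on the source and on fixed parameters, but not on $d$, $n$ or $R$. After discarding a null set of labels, we assume that $\zeta_\alpha(y)=0$ for all $y$ and $1\le\alpha<k^\star$, and that every $\mu_y$ is in the support of the law of $\mu_Y$.

**Hermite tensors.** The Hermite tensor $\mathbf h_\alpha(X)$ satisfies $\langle\mathbf h_\alpha(X),v^{\otimes\alpha}\rangle=h_\alpha(\langle X,v\rangle)$ for unit $v$. Each of its entries is a constant times a product of Hermite polynomials of positive degree, one for each distinct coordinate of $X$ named by the index.

## 2 The Linear Hull

For $p=1$, a linear combination of samples and fresh noise, with coefficients of unit norm, is again standard Gaussian in the directions orthogonal to $w$. We collect the laws that this produces along $w$.

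**Definition 2.1 (Linear hull).** Let $p=1$. Given a finite vector $a$ with $\|a\|\le1$ and labels $y_i$, let $\nu_{a,y}$ be the law displayed in Theorem 1.3. The *linear hull* $\mathcal H$ is the weakly closed convex hull of these laws. For $p\ge2$, set $\mathcal H=\{\gamma\}$.

**Lemma 2.2.** *The set $\mathcal H$ is compact, every moment is continuous on it, and its elements are determined by their moments. For $p=1$,*
$$\int e^{\theta z}\,d\nu_{a,y}=e^{\theta^2/2}\prod_i\Big(1+\sum_{\alpha\ge k}\zeta_\alpha(y_i)\frac{(a_i\theta)^\alpha}{\sqrt{\alpha!}}\Big).\tag{2}$$

For most NGCA sources, the hull lies on one side of $\gamma$.

**Lemma 2.3 (Sign constraint).** *Consider NGCA with $\zeta_m\ne0$ for some even $m$ with $k\le m<2k$. For every $\nu\in\mathcal H$,*
$$\tau(\nu):=\nu(h_m)/\zeta_m\in[0,1]\qquad\text{and}\qquad|\nu(h_j)|\le C_j\,\tau(\nu)^{1/m}\quad(j\ge1).$$

The hypothesis holds with $m=k$ whenever $k$ is even. For odd $k$, it holds as soon as $\zeta_{k+1}\ne0$. Both lemmas are proved in Appendix A.

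## 3 Computational Lower Bounds

### 3.1 From Estimators to Tests

We first symmetrize $R$: permute its inputs at random, apply a uniformly random orthogonal map to them, and undo that map on the output. This preserves $\nu_R$ and makes it the overlap law for every fixed $w$. Define
$$F^j(\xi_1,\dots,\xi_n)=\mathbb E_{\rm coins}\big[(\sqrt d\,u)^{\otimes j}\big],\qquad F^j_r(\xi_1,\dots,\xi_r)=\sum_{S\subseteq[r]}(-1)^{r-|S|}\,\mathbb E_0[F^j\mid\xi_S].$$
The $F_r^j$ are the Hoeffding components of $F^j$ under the null [Hoe48]. Given $N\ge n$ samples, put
$$U^j=\binom Nn^{-1}\sum_{|I|=n}F^j(\xi_I),\qquad U^j_r=\binom nr\binom Nr^{-1}\sum_{|S|=r}F_r^j(\xi_S),$$
where $I$ and $S$ range over subsets of $[N]$.

> **Algorithm 1 (Resampling test).** *Input:* an estimator $R$, samples $\xi_1,\dots,\xi_N$, and integers $J,D$.
>
> 1. For each $j\le J$, estimate $U^j-\sum_{r=0}^DU^j_r$ by Monte Carlo, to within $\frac12d^{-1/4}$.
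> 2. Answer "planted" if some estimate has norm above $d^{-1/4}$, and "null" otherwise.

**Theorem 3.1.** *Fix a source, $J\ge1$ and $\varepsilon,\eta\in(0,1]$. Let*
$$\log d\le n\le d^{\lfloor k/2\rfloor-\varepsilon},\quad N=\lceil nd^\eta\rceil,\quad D=\lceil(J+1)/\eta\rceil,\quad c=\min(\varepsilon,\eta)/10.$$
*For any estimator $R$ on $n$ samples, Algorithm 1 uses $\mathrm{poly}(d)$ operations and calls to $R$. Under $\mathbb Q_0$, it answers "null" with probability $1-o(1)$. Under every $\mathbb Q_w$, it answers "planted" with probability $1-o(1)$, unless there are a law $\hat\nu$ and a law $\nu'\in\mathcal H$ such that*
$$d_K(\nu_R,\hat\nu)\le d^{-c}\qquad\text{and}\qquad\max_{j\le J}|m_j(\hat\nu)-m_j(\nu')|\le d^{-c}.\tag{3}$$
*The $o(1)$ terms are uniform in $R$ and $n$.*

The theorem is unconditional and uses $R$ as a black box. Averaging over subsets shrinks the $r$-th Hoeffding component by a factor $(n/N)^{r/2}$, so on null data only boundedly many components matter. The test checks that the same is true of the data it is given. If the check passes, the moments of the overlap can be read from a low-degree expansion, and we show that the surviving terms are those of (2). The proof is in Appendices B and C.

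**Corollary 3.2.** *With $n$ and $N$ as above, suppose the source is hard at $N$. For every polynomial-time estimator, the laws $\nu_R$ are tight and all their limit points lie in $\mathcal H$.*

### 3.2 The Barrier to Reductions

**Theorem 3.3.** *Let the source be Tensor PCA, or NGCA as in Lemma 2.3. With $n$ and $N$ as above, suppose it is hard at $N$. Suppose there is a direction-preserving reduction with $n$ samples and error $\rho$ to a single-index model $\mathsf P$, where $\rho$ and $\mathsf P$ may depend on $d$.*

*Then for each fixed $j\ge1$ there are $C,c'>0$ such that, for every polynomial-time decidable set $E=E_d$ of labels and all large $d$,*
$$\big|\mathbb E_{\mathsf P}[h_j(Z)\mathbf 1_{Y\in E}]\big|\le C(\rho+1/d)^{c'}.$$
*In particular, there is no such reduction with $\rho\to0$ to any fixed single-index model, whatever its generative exponent.*

When $\rho$ is polynomially small, the signal in the target must also be polynomially small. The barrier therefore survives the polylogarithmic losses that reductions usually incur.

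### 3.3 Discussion

**The hardness assumption.** A reduction transfers hardness only if its source is hard. Up to the factor $d^\eta$, hardness of detection for that source is all that Theorem 3.3 assumes.

**Detection and estimation.** The low-degree bound of [DPLB24] concerns detection, and their SQ bound excludes overlaps $\tilde\omega(d^{-1/2})$. For even $k^\star$ and under (1), Corollary 3.2 shows that hardness of detection forces every polynomial-time estimator to have overlap $O_P(d^{-1/2})$. Every limit law has mean zero and variance one, as for a random guess.

**Reductions to NGCA.** A reduction with $A=I_d$ to NGCA with law $\mu'$ gives an estimator $x/\|x\|$ whose limit law is $\mu'$. Under the assumptions of Corollary 3.2, this forces $\mu'\in\mathcal H$. So Tensor PCA reduces in this way to no fixed NGCA problem. Likewise, two NGCA sources of the same even order with opposite signs of $\zeta_k$ are incomparable.

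## 4 Sharpness

The results of this section are proved in Appendix D. First, the linear hull cannot be replaced by a smaller closed set.

**Proposition 4.1.** *For every $\nu\in\mathcal H$ and every weak neighborhood of $\nu$, some estimator using $O(1)$ samples has $\nu_R$ in that neighborhood for all large $d$. It selects samples by their labels and normalizes a linear combination of them and Gaussian noise.*

For even $k$, our range of $n$ is the whole conjectured hard phase. For odd $k$, the partial-trace vector of [DPLB24] shows that the conclusion of Corollary 3.2 fails beyond our range.

**Proposition 4.2.** *Let $p=1$, let $k$ be odd, and let $n\ge d^{(k-1)/2+\varepsilon}$ with $0<\varepsilon<1/2$. The normalized partial-trace vector $u$ satisfies $\sqrt d\,w\cdot u\to\infty$ in probability.*

Finally, the barrier needs both the sample model and a hypothesis on the even moments. The oracle $\mathrm{VSTAT}(n)$ answers a $[0,1]$-valued query of mean $q$ to within $\sqrt{q(1-q)/n}+1/n$.

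**Proposition 4.3.** *Consider NGCA with $L\le B$.*

1. *Let $\mathsf P$ have labels in $\{0,1\}$ and $\mathsf P(Y=1\mid Z=z)=L(z)/(2B)$. Its generative exponent is $k$. Any $\mathrm{VSTAT}(n)$ query to $\mathbb P_{w,\mathsf P}$ can be answered using two $\mathrm{VSTAT}(n)$ queries to $\mathbb Q_w$.*
2. *Suppose $L(z)+L(-z)=2$ for all $z$, and let $y$ be a uniform sign. Then $x\mapsto(yx,y)$ maps $\mathbb Q_w$ exactly to a single-index model with direction $w$ and exponent $k$ (compare [DH24, Section 6.3.2]).*

## 5 Conclusions

For Gaussian pancakes, the question of [DPLB24] has two answers. SQ hardness transfers to a single-index model. No efficient direction-preserving reduction on samples does the same, unless the pancakes are themselves easy to detect.

Several routes are not excluded. A reduction could transform $w$ nonlinearly, let the new direction depend on the data, or produce a link with polynomially weak signal. For odd $k$, it could also work between $d^{(k-1)/2}$ and $d^{k/2}$ samples, where the conclusion of Corollary 3.2 fails.

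## Appendix A. Proofs of Section 2

**Proof of Lemma 2.2.** Only $p=1$ needs an argument. By (1) and Cauchy–Schwarz, $\mu_y(|z|>t)\le Ce^{-t^2/4}$ uniformly in $y$. Each $\mu_y$ is centered, so $\int e^{\theta z}d\mu_y\le e^{C\theta^2}$ for some $C\ge1/2$. This bound passes to $\nu_{a,y}$, to mixtures, and to weak limits. It gives compactness, continuity of moments and moment determinacy.

For (2), integrate the $L^2(\gamma)$ identity $e^{\theta z-\theta^2/2}=\sum_\alpha h_\alpha(z)\theta^\alpha/\sqrt{\alpha!}$ against each $\mu_{y_i}$ and use independence. ∎

**Proof of Lemma 2.3.** The coefficient of $\theta^j$ in the product in (2) is $\nu_a(h_j)/\sqrt{j!}$. Since $m<2k$, a term of degree $m$ uses only one nonconstant factor. Hence $\tau(\nu_a)=\sum_ia_i^m\in[0,1]$.

For every $\alpha\ge3$ we have $\sum_i|a_i|^\alpha\le\|a\|_\infty\le\tau(\nu_a)^{1/m}\le1$. Expanding the product gives $|\nu_a(h_j)|\le C_j\tau(\nu_a)^{1/m}$. Both claims extend to mixtures by concavity, and to limits by Lemma 2.2. ∎

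## Appendix B. The Low-Degree Expansion

We use the parameters of Theorem 3.1. The centered likelihood ratio of one sample is
$$\ell_w(\xi)=\frac{d\mathbb Q_w}{d\mathbb Q_0}(\xi)-1=\sum_{\alpha\ge k^\star}\zeta_\alpha(Y)\,h_\alpha(\langle X,w^{\otimes p}\rangle).$$
For a set $B$ of sample indices, let
$$e_{r,w}(B)=\sum_{S\subseteq B,\ |S|=r}\ \prod_{i\in S}\ell_w(\xi_i).$$
Define $e^K_{r,w}(B)$ in the same way, with $\ell_w$ truncated to $\alpha\le K$. Below, $\mathbb E_w$ denotes the average over the uniform direction only.

### B.1 Truncation

**Lemma B.1.** *There is a constant $K\ge J$ with the following property. If $r\le D$, $|B|\le n$, and $\Psi(\xi_B)$ is a tensor that does not depend on $w$ and has norm at most $d^{J/2}$, then*
$$\mathbb E_w\big\|\mathbb E_0[(e_{r,w}(B)-e^K_{r,w}(B))\,\Psi]\big\|^2\le C/d.$$

*Proof.* Let $\delta_w=e_{r,w}(B)-e^K_{r,w}(B)$. Put $\chi(t)=\sum_{\alpha\ge k^\star}\mathbb E[\zeta_\alpha(Y)^2]\,t^{p\alpha}$, and let $\chi_K$ be its truncation to $\alpha\le K$. By (1), $\chi(1)<\infty$. Orthogonality gives
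$$|\mathbb E_0[\delta_w\delta_{w'}]|=\binom{|B|}r\big|\chi(w\cdot w')^r-\chi_K(w\cdot w')^r\big|\le Cn^D|w\cdot w'|^K.$$
The average over $w'$ is at most $C_Kn^Dd^{-K/2}$. By the Schur test, this bounds the squared norm of the operator $\psi\mapsto(w\mapsto\mathbb E_0[\delta_w\psi])$ between $L^2$ spaces. Apply this to each entry of $\Psi$, and choose $K$ so that $n^Dd^{J-K/2}\le1/d$. ∎

### B.2 Diagrams

Fix constants $j$ and $r$, degrees $\alpha_1,\dots,\alpha_r\in[k^\star,K]$, and sets $B_1,\dots,B_r\subseteq[n]$. Consider the random tensor
$$\mathcal M=\mathbb E_w\Big[(\sqrt d\,w)^{\otimes j}\sum_{i_v\in B_v\text{ distinct}}\ \prod_{v=1}^r\zeta_{\alpha_v}(Y_{i_v})\,\langle\mathbf h_{\alpha_v}(X_{i_v}),w^{\otimes p\alpha_v}\rangle\Big].\tag{4}$$
View $v$ as a vertex with $\deg v=p\alpha_v\ge k$ half-edges, and let $T=\sum_v\deg v$. A *diagram* $\Gamma$ is a perfect matching on the $T$ half-edges together with the $j$ external slots.

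Odd moments of $w$ vanish. The moment $\mathbb E_w[w^{\otimes2s}]$ is the sum over matchings of products of Kronecker deltas, divided by $d(d+2)\cdots(d+2s-2)$. Therefore
$$\mathcal M=(1+O(1/d))\sum_\Gamma\mathcal M_\Gamma .$$
Here $\mathcal M_\Gamma$ is $d^{-T/2}$ times the sum, over distinct $i_v\in B_v$, of the tensors $\zeta_{\alpha_v}(Y_{i_v})\mathbf h_{\alpha_v}(X_{i_v})$ contracted along $\Gamma$. We call $\Gamma$ a *star diagram* if every half-edge is matched to an external slot.

**Lemma B.2.** *Let $\|\mathcal M_\Gamma\|_{\rm inj}$ be the supremum of $|\langle\mathcal M_\Gamma,u_1\otimes\dots\otimes u_j\rangle|$ over unit vectors. Then $(\mathbb E_0\|\mathcal M_\Gamma\|_{\rm inj}^2)^{1/2}$ is at most $d^{o(1)}$. If $\Gamma$ is not a star diagram, it is at most $d^{-\varepsilon/2+o(1)}$.*

*Proof.* A pair of external slots contributes an inner product of unit vectors, so we delete all such pairs. The case $r=0$ is then trivial. Otherwise we have a multigraph with $j'$ dangling edges, called *legs*, and $m=(T+j')/2$ edges in total. It is a star diagram exactly when $m=T$.

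*Choice of a flattening.* At each vertex, pair up the half-edges arbitrarily, leaving one unpaired if the degree is odd. This splits the edges into edge-disjoint trails. Let $o$ be the number of odd vertices and $t$ the number of trails joining two legs. Every other leg lies on a trail ending at an unpaired half-edge, so $t\ge(j'-o)/2$. Hence
$$m-t\le\frac{T+o}2=T-\sum_v\lfloor\deg v/2\rfloor.\tag{5}$$
For each of the $t$ trails, call one of its legs *left* and the other *right*. Assign the remaining legs arbitrarily.

In coordinates, each edge carries an index in $[d]$. Split $\mathcal M_\Gamma$ into boundedly many parts according to which edges carry equal indices. Fix one part, with $\sigma$ classes of edges. Flatten it into a matrix $M$, with rows indexed by the left legs and columns by the right legs. It suffices to bound $\|M\|_{\rm op}$.

*Trace expansion.* Fix an integer $q\ge2$ and expand $\mathbb E_0\operatorname{tr}(MM^\top)^q$ over $2q$ indexed copies of the graph. Each copy has $r$ distinct sample indices and $\sigma$ distinct coordinate indices. It shares its left indices with one neighboring copy and its right indices with the other.

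Each Gaussian entry used by a copy occurs there in exactly one Hermite factor of positive degree. A term therefore vanishes unless every entry it uses occurs in at least two copies. Each surviving term is at most $C_qd^{-qT}$ in absolute value.

Give sample indices weight $\kappa=\lfloor k/2\rfloor-\varepsilon$ and coordinate indices weight $1$. There are $O_q(1)$ patterns of equalities among the indices. A pattern accounts for at most $d^W$ terms, where $W$ is the total weight of its distinct indices.

Fix a surviving pattern. Let $\Sigma_l$ be the set of indices of copy $l$ that occur in both an earlier and a later copy. Let $V_l$ be the set of vertices, and $\sigma_l$ the number of edge classes, whose indices are in $\Sigma_l$. Every index occurs in at least two copies, so it lies outside $\Sigma_l$ in exactly two of them, its first and its last. Thus
$$W-qT=\frac12\sum_{l=1}^{2q}\Delta_l,\qquad\Delta_l=\kappa(r-|V_l|)+\sigma-\sigma_l-T.$$

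*Each leg-to-leg trail meets $\Sigma_l$ when $1<l<2q$.* List the indices of the edges and vertices along the trail, starting from the leg shared with copy $l-1$. Two consecutive indices belong to a common Gaussian entry, which also occurs in another copy. So they both occur earlier or both occur later. If no index on the trail were in $\Sigma_l$, then by induction all of them would occur earlier and none later. But the last one occurs in copy $l+1$.

*Counting.* A vertex $v$ lies on at most $\lfloor\deg v/2\rfloor$ of the $t$ trails. The edge classes in $\Sigma_l$ contain at most $m-(\sigma-\sigma_l)$ edges. Therefore
$$t\le\sum_{v\in V_l}\lfloor\deg v/2\rfloor+m-(\sigma-\sigma_l).$$
Combining this with (5) gives, for $1<l<2q$,
$$\Delta_l\le-\sum_{v\notin V_l}\big(\lfloor\deg v/2\rfloor-\kappa\big)\le-\varepsilon(r-|V_l|)\le0.$$
If $|V_l|=r$, we also have $\Delta_l\le m-T$, which is at most $-1$ for a non-star diagram. So $\Delta_l\le-\varepsilon$ for every non-star diagram.

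The two end copies contribute an amount bounded independently of $q$. Take $2q$-th roots, with $q$ an arbitrarily large constant. ∎

### B.3 Summing the Star Diagrams

**Lemma B.3.** *There is a measurable assignment $(\xi,u)\mapsto\nu_{\xi,u}\in\mathcal H$, where $\xi=(\xi_1,\dots,\xi_n)$, such that for all $j\le J$,*
$$\mathbb E_0\sup_{u\in S^{d-1}}\Big|\sum_{r=0}^D\mathbb E_w\big[e^K_{r,w}([n])\,(\sqrt d\,w\cdot u)^j\big]-m_j(\nu_{\xi,u})\Big|\le d^{-\varepsilon/4+o(1)}.$$

*Proof.* Expand the sum into tensors of the form (4). By Lemma B.2, we may discard the non-star diagrams and the factors $1+O(1/d)$. Put
$$g_i=\langle X_i,u^{\otimes p}\rangle,\qquad b_{i\alpha}=d^{-p\alpha/2}\zeta_\alpha(Y_i)h_\alpha(g_i).$$
For given degrees, the number of star diagrams is $j!\,[\theta^{j-T}]e^{\theta^2/2}$, where $[\theta^s]$ extracts a coefficient. Since $D,K\ge J$, the star diagrams sum to
$$j!\,[\theta^j]\ e^{\theta^2/2}\prod_{i=1}^n\Big(1+\sum_{\alpha=k^\star}^Jb_{i\alpha}\theta^{p\alpha}\Big).\tag{6}$$

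For a fixed set $I$, the quantity $\sup_u(\sum_{i\in I}g_i^2)^{1/2}$ is a $1$-Lipschitz function of the Gaussian entries. Its mean is at most $C_p(\sqrt d+\sqrt{|I|})$. For $p=1$, this is the usual bound on the norm of a Gaussian matrix, with $C_1=1$. For $p\ge2$, it follows from a net argument. Gaussian concentration and a union bound give, with probability at least $1-1/d$,
$$\Big(\sum_{i\in I}g_i^2\Big)^{1/2}\le C_p\sqrt d+C\sqrt{|I|\log d}\qquad\text{for all }u\text{ and }I.\tag{7}$$
Off this event, set $\nu_{\xi,u}=\gamma$. By Lemma B.2 and Cauchy–Schwarz, this costs $d^{-1/2+o(1)}$.

On the event (7), the $s$-th largest $g_i^2$ is at most $C(d/s+\log d)$. The corresponding coefficient satisfies
$$|b_{i\alpha}|\le Cd^{-p\alpha/2}\big((d/s)^{\alpha/2}+(\log d)^{\alpha/2}\big).\tag{8}$$
We also have $nd^{-p\alpha/2}\le d^{-\varepsilon}$, because $p\alpha\ge k$.

*Case $p\ge2$.* We have $\sum_{s\le n}(d/s)^{\alpha/2}\le n+Cd^{\max(1,\alpha/2)}\log d$. Since $p\alpha\ge3$, it follows that
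$$\sum_i|b_{i\alpha}|\le d^{o(1)}(d^{-\varepsilon}+d^{-1/2}).$$
So (6) is within the required error of $m_j(\gamma)$, and we take $\nu_{\xi,u}=\gamma$.

*Case $p=1$.* Now $\alpha\ge3$. Let $I$ index the $\min(n,\lceil\sqrt d\rceil)$ largest values of $|g_i|$. By (8),
$$\sum_{i\notin I}|b_{i\alpha}|\le d^{o(1)}(d^{-1/4}+d^{-\varepsilon}).$$
By (7), the vector $(g_i/\sqrt d)_{i\in I}$ has norm at most $1+d^{-1/4+o(1)}$. Let $a$ be its projection onto the unit ball, extended by zero outside $I$. For $i\in I$,
$$d^{-\alpha/2}h_\alpha(g_i)=\frac{(g_i/\sqrt d)^\alpha}{\sqrt{\alpha!}}+O(1/d).$$
Consequently
$$\sum_{i=1}^n\Big|b_{i\alpha}-\zeta_\alpha(Y_i)\frac{a_i^\alpha}{\sqrt{\alpha!}}\Big|\le d^{-\varepsilon/4+o(1)},\qquad\sum_i|\zeta_\alpha(Y_i)a_i^\alpha|\le C.$$
Expression (6) is a polynomial in $b$ of bounded degree with bounded coefficients, so it is Lipschitz on bounded subsets of $\ell^1$. Comparing it with (2) proves the claim, with $\nu_{\xi,u}=\nu_{a,Y}$. ∎

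## Appendix C. Proofs of Section 3

### C.1 Proof of Theorem 3.1

**Running time.** Given the data, $U_r^j$ is an expectation over a random $r$-subset, fresh null samples and the coins of $R$. The integrand has norm at most $(2n)^rd^{j/2}$ and costs $2^r$ calls to $R$. Similarly, $U^j$ is the expectation of a tensor of norm $d^{j/2}$ that costs one call. By Chebyshev's inequality, polynomially many repetitions give the required accuracy with probability $1-o(1)$.

**The null case.** The decomposition $F^j=\sum_{S\subseteq[n]}F^j_{|S|}(\xi_S)$ is orthogonal under $\mathbb Q_0$. Hence $\sum_r\binom nr\mathbb E_0\|F^j_r\|^2\le d^j$. Averaging the decomposition over subsets gives $U^j=\sum_{r=0}^nU_r^j$. Since $\binom nr/\binom Nr\le(n/N)^r$,
$$\mathbb E_0\Big\|U^j-\sum_{r\le D}U^j_r\Big\|^2=\sum_{r>D}\frac{\binom nr^2}{\binom Nr}\mathbb E_0\|F_r^j\|^2\le d^{J-\eta D}\le\frac1d.$$
By Markov's inequality, the test answers "null" with probability $1-o(1)$.

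**The planted case.** Fix $w$. Let $\hat\nu$ be the law of $\sqrt d\,w\cdot R(\xi_I)$ given the $N$ samples, where $I$ is a uniform $n$-subset. Then
$$m_j(\hat\nu)=\langle U^j,w^{\otimes j}\rangle.\tag{9}$$
Write $\hat c_{j,r}=\langle U^j_r,w^{\otimes j}\rangle$, $f=\langle F^j,w^{\otimes j}\rangle$ and $f_r=\langle F^j_r,w^{\otimes j}\rangle$.

*Step 1: $\hat\nu$ is close to $\nu_R$.* The $\hat\nu$-mass of a half-line is a U-statistic whose mean is the $\nu_R$-mass and whose variance is at most $n/N$ [Hoe48]. Apply Chebyshev's inequality, with deviation $d^{-\eta/4}$, to the open and closed half-lines at $\lceil d^{\eta/4}\rceil$ equally spaced quantiles of $\nu_R$. A union bound gives $d_K(\nu_R,\hat\nu)\le Cd^{-\eta/4}$ with probability $1-o(1)$.

*Step 2: the mean of $\hat c_{j,r}$.* Under the null, $f_r$ has mean zero in each variable. So the planted mean of $\hat c_{j,r}$ is
$$c_{j,r}=\binom nr\mathbb E_0\Big[f_r\prod_{i\le r}\ell_w(\xi_i)\Big]=\mathbb E_0\big[e_{r,w}([n])\,f\big].$$
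Because $R$ was symmetrized, this does not depend on $w$, and we may average it over $w$. Lemma B.1 then replaces $e_{r,w}$ by $e^K_{r,w}$ at a cost $O(d^{-1/2})$.

Under the null, $u=R(\xi)$ is independent of $w$, so Lemma B.3 applies. It gives
$$\Big|\sum_{r\le D}c_{j,r}-m_j(\nu')\Big|\le d^{-\varepsilon/4+o(1)},\qquad\nu'=\mathbb E_0\mathbb E_{\rm coins}\,\nu_{\xi,R(\xi)}.\tag{10}$$
The law $\nu'$ does not depend on $j$. It lies in $\mathcal H$ because $\mathcal H$ is compact and convex.

*Step 3: the variance of $\hat c_{j,r}$.* The term $r=0$ is deterministic, so let $1\le r\le D$. For $s\le r$, define
$$f_{r,s}(\xi_1,\dots,\xi_s)=\mathbb E_{\mathbb Q_w}[f_r\mid\xi_1,\dots,\xi_s]=\mathbb E_0\Big[f_r\prod_{s<i\le r}\ell_w(\xi_i)\ \Big|\ \xi_1,\dots,\xi_s\Big].$$
Grouping pairs of $r$-subsets by the size of their intersection gives
$$\operatorname{Var}_{\mathbb Q_w}\hat c_{j,r}\le Cn^{2r}\sum_{s=1}^rN^{-s}\,\mathbb E_{\mathbb Q_w}f_{r,s}^2.\tag{11}$$
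We have $|f_{r,s}|\le2^rd^{j/2}$. By (1), the likelihood ratio of $s$ samples has all moments bounded. Splitting according to whether it exceeds $d^{\eta/2}$ gives
$$\mathbb E_{\mathbb Q_w}f_{r,s}^2\le d^{\eta/2}\,\mathbb E_0f_{r,s}^2+d^{-\omega(1)}.\tag{12}$$

Partition $[n]=B\cup B'$ with $|B'|=\lfloor n/2\rfloor$, and set
$$H_w(\xi_B)=\mathbb E_0\big[e_{r-s,w}(B')\,f\mid\xi_B\big].$$
The Hoeffding component of $H_w$ on an $s$-subset $S\subseteq B$ is $\binom{|B'|}{r-s}f_{r,s}(\xi_S)$. By orthogonality,
$$n^{2r-s}\,\mathbb E_0f_{r,s}^2\le C\,\mathbb E_0H_w^2.\tag{13}$$

The right side does not depend on $w$, so we again average over $w$. Define $H_w^K$ like $H_w$, with $e^K$ in place of $e$. Applying Lemma B.1 for each fixed $\xi_B$ gives
$$\mathbb E_w\mathbb E_0H_w^2\le2\,\mathbb E_w\mathbb E_0(H^K_w)^2+C/d.$$
Let $B''$ index an independent copy of $\xi_{B'}$. Let $u=R(\xi_B,\xi_{B'})$ and $u'=R(\xi_B,\xi_{B''})$, run with independent coins. Then
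$$\mathbb E_w\mathbb E_0(H^K_w)^2=\mathbb E_0\mathbb E_{\rm coins}\mathbb E_w\Big[e^K_{r-s,w}(B')\,e^K_{r-s,w}(B'')\,(\sqrt d\,w\cdot u)^j(\sqrt d\,w\cdot u')^j\Big].$$
The inner average is a sum of boundedly many tensors of the form (4), evaluated on unit vectors. These have $2j$ slots and $2(r-s)$ vertices, and their sample indices range over $B'\cup B''$, which has at most $n$ elements. Lemma B.2 bounds the whole expression by $d^{o(1)}$.

Substituting into (13), (12) and (11) gives
$$\operatorname{Var}_{\mathbb Q_w}\hat c_{j,r}\le d^{\eta/2+o(1)}\sum_{s=1}^r(n/N)^s+d^{-\omega(1)}\le d^{-\eta/2+o(1)}.$$
Thus $|\hat c_{j,r}-c_{j,r}|\le d^{-\eta/5}$ for all $j\le J$ and $r\le D$, with probability $1-o(1)$.

*Step 4: conclusion.* Suppose that the events of Steps 1 and 3 hold, that the Monte Carlo estimates are accurate, and that the test answers "null". By (9),
$$\Big|m_j(\hat\nu)-\sum_{r\le D}\hat c_{j,r}\Big|\le2d^{-1/4}\qquad(j\le J).$$
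Together with (10), this shows that the realized $\hat\nu$ and the law $\nu'$ satisfy (3) for large $d$. If no pair satisfies (3), the answer "null" therefore has probability $o(1)$. ∎

### C.2 Proof of Corollary 3.2

For each $J$, hardness and Theorem 3.1 imply that (3) holds for all large $d$. It therefore holds with $J=J_d\to\infty$ slowly enough. Call the resulting laws $\hat\nu_d$ and $\nu_d'$.

Any sequence of dimensions has a subsequence along which $\nu'_d$ converges to some $\nu\in\mathcal H$. By Lemma 2.2 and (3), every moment of $\hat\nu_d$ converges to that of $\nu$. The method of moments gives $\hat\nu_d\Rightarrow\nu$, and hence $\nu_R\Rightarrow\nu$. ∎

### C.3 Proof of Theorem 3.3

We may assume that $\rho$ is below a small constant. Define an estimator $R_E$ as follows. Run the reduction to obtain $(x,y)$. Let $x'=x$ if $y\in E$, and let $x'$ be a fresh Gaussian vector otherwise. Output $u=A^\top x'/\|A^\top x'\|$.

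Let $\nu_E$ be the law of $Z\mathbf 1_{Y\in E}+G\mathbf 1_{Y\notin E}$, where $(Z,Y)\sim\mathsf P$ and $G\sim\gamma$ are independent. Then $\nu_E\le2\gamma$, and for $i\ge1$,
$$\nu_E(h_i)=\mathbb E_{\mathsf P}[h_i(Z)\mathbf 1_{Y\in E}]=-\nu_{E^c}(h_i).\tag{14}$$

*The overlap law.* At a cost $\rho$ in total variation, replace $(x,y)$ by an exact sample with direction $w'=Aw/\|Aw\|$. Then $w'\cdot x'\sim\nu_E$, the law of $x'$ is at most $2\gamma_{d'}$, and
$$\sqrt d\,w\cdot u=\frac{\sqrt d\,\|Aw\|}{\|A^\top x'\|}\;w'\cdot x'.$$
For $g\sim\gamma_{d'}$, both $d\|Aw\|^2$ and $\|A^\top g\|^2$ have mean $\|A\|_F^2$ and variance at most $2\|A\|_{\rm op}^2\|A\|_F^2\le2\rho^4\|A\|_F^4$. So the ratio is $1+O(\rho)$ with probability $1-O(\rho^2)$. Since $\nu_E\le2\gamma$, it follows that $d_K(\nu_{R_E},\nu_E)\le C\rho$.

*Comparing moments.* Take $J=2\max(j,2k)$. By hardness and Theorem 3.1, for large $d$ there are $\hat\nu$ and $\nu'_E\in\mathcal H$ satisfying (3) for $R_E$. The laws $\hat\nu$ and $\nu_E$ have bounded $J$-th moments and are within Kolmogorov distance $\Delta=C\rho+d^{-c}$. For $1\le i\le J/2$,
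$$|m_i(\hat\nu)-m_i(\nu_E)|\le\int i|t|^{i-1}\min(\Delta,C|t|^{-J})\,dt\le C\sqrt\Delta.$$
Hence $|\nu_E(h_i)-\nu'_E(h_i)|\le C\sqrt\Delta$ for these $i$. The same holds for $E^c$.

*The sign constraint.* For Tensor PCA, $\nu'_E=\gamma$, and the claim follows from (14). For NGCA, (14) with $i=m$ gives
$$\tau(\nu'_E)+\tau(\nu'_{E^c})\le C\sqrt\Delta.$$
Both terms are nonnegative by Lemma 2.3. The same lemma then gives $|\nu'_E(h_j)|\le C\Delta^{1/(2m)}$, which proves the bound.

Finally, let $\mathsf P$ be fixed. Since $Z$ and $Y$ are dependent, the function $z\mapsto\mathsf P(Y\le t\mid Z=z)$ is nonconstant for some rational $t$. It has a nonzero Hermite coefficient of some degree $j\ge1$. With $E=(-\infty,t]$, this contradicts the bound when $\rho\to0$. ∎

## Appendix D. Proofs of Section 4

**Proof of Proposition 4.1.** For $p\ge2$, output a uniform vector. For $p=1$, it suffices to approximate a finite mixture of laws $\nu_{a,y}$. Choose a component of the mixture at random.

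For each $i$, wait for a fresh sample $(x_i,Y)$ whose law $\mu_Y$ lies in a small neighborhood of $\mu_{y_i}$. Each such event has positive probability, so $O(1)$ samples suffice except with arbitrarily small probability. Let $x=\sum_ia_ix_i+\sqrt{1-\|a\|^2}\,g$, with $g\sim\gamma_d$. The law of $w\cdot x$ is close to $\nu_{a,y}$, and $\|x\|^2/d\to1$ in probability. Output $x/\|x\|$. ∎

**Proof of Proposition 4.2.** The partial-trace vector is
$$v=\frac1n\sum_{i=1}^n\zeta_k(Y_i)\,\mathbf h_k(X_i)\big[I_d^{\otimes(k-1)/2}\big],$$
where the brackets denote contraction. Its mean is $\lambda^2w$, with $\lambda^2=\mathbb E\zeta_k(Y)^2>0$.

Under the null, the projection of one contracted Hermite tensor onto a unit vector has second moment at most $d^{(k-1)/2}$. By (1), Cauchy–Schwarz and Gaussian hypercontractivity, the same bound holds under $\mathbb Q_w$ up to a constant. Since $\zeta_k$ is bounded, $v$ has variance $O(d^{-\varepsilon})$ in every direction. Therefore $w\cdot v=\lambda^2+o_P(1)$ and $\|v\|=O_P(d^{(1-\varepsilon)/2})$, which gives the claim. ∎

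**Proof of Proposition 4.3.** For the first part, let $\beta=1/(2B)$. The conditional laws of $Z$ under $\mathsf P$ are $\mu$ and $(\gamma-\beta\mu)/(1-\beta)$, so the exponent is $k$.

For a query $\phi$ with values in $[0,1]$, put $q_b=\mathbb E_{\mathbb Q_w}\phi(X,b)$. The mean of $\phi$ under $\mathbb P_{w,\mathsf P}$ is
$$q=\mathbb E_{\gamma_d}\phi(X,0)+\beta q_1-\beta q_0.$$
The first term needs no oracle, and we query $q_0$ and $q_1$.

Since $\gamma_d-2\beta\mathbb Q_w$ is a positive measure of mass $1-2\beta$, we can write $q=\beta q_0+\beta q_1+(1-2\beta)q_2$ with $q_2\in[0,1]$. The function $V(t)=\sqrt{t(1-t)}$ is concave and nonnegative, so $\beta V(q_0)+\beta V(q_1)\le V(q)$. The total error is thus at most $V(q)/\sqrt n+2\beta/n$, which is within the tolerance.

For the second part, the vector $yx$ has density $\frac12(L(w\cdot x)+L(-w\cdot x))=1$ with respect to $\gamma_d$. Given that its projection on $w$ is $z$, the label equals $y$ with probability $L(yz)/2$. The conditional laws of $Z$ are $\mu$ and its reflection, so the exponent is $k$. ∎
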